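\documentclass[12pt, reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Normality Preserving Borel Maps]{Two Theorems on Normality
Preserving Borel Maps without Bijectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T:\R\to\R$ denote a Borel map, not assumed to be one-to-one. We
prove two results. (1) Let $\Lambda\subset\R$ be nonempty. Normality of
$N(\theta,1)T^{-1}$ for all $\theta\in\Lambda$ forces $T$ to be affine
a.e.\ if and only if the family $\{N(\theta,1),\theta\in\Lambda\}$ is
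boundedly complete. If it is not, a single $T$ sends all its members to
$N(0,1)$. For $\Lambda=\{\pm c\sqrt k,\ k=0,1,\ldots\}$, nonaffine maps
exist exactly when $c\ge2\sqrt\pi$, and the supremum of $a^2$ over
nonaffine maps with images $N(a\theta,1)$ is then $1-4\pi/c^2$. (2) Let
$S\subset(0,\infty)$ be nonempty. The requirement that $N(0,s)T^{-1}$ be
normal with mean zero for all $s\in S$ forces $|T(x)|$ to be a constant
multiple of $|x|$ a.e.\ if and only if
$\sum_{s\in S}\min(s,1/s)=\infty$.

For sets of means in $\R^n$, the criterion in (1) holds for product
sets, and bounded completeness is sufficient for every set that meets
the interior of its convex hull. An analytic curve in the plane shows
that it is no longer necessary. These results are counterparts, for
arbitrary Borel maps, of two theorems of K.~R. Parthasarathy on Borel
automorphisms.
\vskip0.1in
\noindent{\it AMS Subject Classification\ \ } 62E10, 62B05, 41A30
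\end{abstract}

\maketitle

\section{Introduction and preliminaries}

Basu and Khatri \cite{bk} asked which measurable maps carry one given
class of probability laws into another, and they answered the question
for the class of all normal laws. Ghosh \cite{g} and Mase \cite{m}
treated versions of it on the line. For Borel automorphisms of $\R^n$
few test laws are needed. Sharpening the work of Nabeya and Kariya
\cite{nk}, Parthasarathy \cite{p} proved that $n+1$ normal laws with a
common covariance and affinely independent means force a normality
preserving automorphism to be affine, and that $n+1$ suitable laws with
mean zero force it to be piecewise linear.

Bijectivity is essential there. As recalled in \cite[Remark 3.3]{p},
Mase deduced from a theorem of Linnik \cite{l} that finitely many normal
laws on the line can always be sent to $N(0,1)$ by one Borel map.
Infinitely many need not suffice either, since the fractional part of
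$x$ has the same continuous law under every $N(k,1)$, $k\in\mathbb Z$.
We therefore ask: \emph{exactly which sets of means, and which sets of
variances, give the conclusions of \cite{p} for all Borel maps?} On the
line we answer this for means in Theorem \ref{first}, and for variances,
when the images have mean zero, in Theorem \ref{second}. Corollaries
\ref{suff} and \ref{prod} and Proposition \ref{curve} concern means in
$\R^n$. The parameter set in the two theorems is arbitrary; no novelty
is claimed for the case in which it contains an interval.

The main work is to pass from one bounded unbiased estimator of zero to
a statistic whose whole distribution is prescribed. In particular we
obtain ancillary statistics for the incomplete families in question; see
Kagan and Malinovsky \cite{km} for the general existence problem. For
finite families this is done by Lyapunov's convexity theorem, as in
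Dvoretzky, Wald and Wolfowitz \cite{dww}. Its extension to infinite
families by Kingman and Robertson \cite{kr} requires a nonzero bounded
unbiased estimator of zero supported in each set of positive measure.
For $\{N(\theta,1),\theta\in\Lambda\}$ there is none with compact
support once $\sum_{0\ne\theta\in\Lambda}|\theta|^{-1}=\infty$ (Zalik
\cite{z}). Yet the family can remain incomplete until the number of
means in $[-R,R]$ is of order $R^2$; see \cite{z} and, for the critical
density, Ascensi \cite{a}. Section 3 gives a construction which works
for every incomplete set of means on the line.

We end this section with notation. Write $P_\theta=N(\theta,I)$ for
$\theta\in\R^n$, and $E_\theta$ for the corresponding expectation.
Degenerate normal laws count as normal, $Z$ is a standard normal
variable, and functions equal Lebesgue-a.e.\ are identified. Parameter
sets are nonempty. A Borel map $T:\R^n\to\R^m$ \emph{preserves normality
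on} $\Lambda\subset\R^n$ if $P_\theta T^{-1}$ is normal for all
$\theta\in\Lambda$. We call $\Lambda$ \emph{rigid} if every such map is
affine. Taking coordinates, it is enough to consider $m=1$. We call
$\Lambda$ \emph{complete} if $\{P_\theta,\theta\in\Lambda\}$ is
boundedly complete, that is, if $u=0$ is the only bounded Borel function
with $E_\theta u=0$ for all $\theta\in\Lambda$. Finite sets are
incomplete and $\R^n$ is complete.

Let $\rho$ be a positive continuous function on an open interval
$\Omega$, and let $\Lambda\subset\R$ be such that $e^{\theta x}\rho(x)$
is integrable for each $\theta\in\Lambda$. Put
$$\cN(\Lambda,\rho)=\Big\{w:\ w/\rho\text{ is bounded},\
\int_\Omega w(x)e^{\theta x}dx=0\text{ for all }\theta\in\Lambda\Big\}.$$
For $b>0$ let $\rho_b(x)=e^{-x^2/2b^2}$ on $\R$. A change of scale gives
\begin{equation}\label{scale}
b\Lambda\text{ is incomplete}\iff\cN(\Lambda,\rho_b)\ne\{0\}.
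\end{equation}

\section{Borel maps preserving the normality of translates of a normal
distribution}

The proofs in \cite{nk,p} rest on the invariance of likelihood ratios,
which fails for general maps. We use convexity instead. Part (1) below
is the counterpart of \cite[Corollary 2.2(i)]{p}.

\begin{proposition}\label{laws}
Let $T:\R^n\to\R$ be a Borel map with
$P_\theta T^{-1}=N(\varphi_\theta,s_\theta^2)$, $s_\theta\ge0$, for
$\theta\in\Lambda$. Then:
\begin{enumerate}
\item $s_\theta=s$ does not depend on $\theta$.
\item If $\Lambda$ meets the interior of its convex hull, there are
$a\in\R^n$ and $a_0\in\R$ such that $|a|\le s$ and
$\varphi_\theta=a\cdot\theta+a_0$ on $\Lambda$.
\end{enumerate}
\end{proposition}

\begin{proof}
Move a point of $\Lambda$ to the origin and subtract a constant from $T$
so that $\varphi_0=0$. The function
$$K(\theta,t)=\log\int e^{\theta\cdot x+tT(x)}P_0(dx)$$
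is finite on $\R^n\times\R$ by the Cauchy--Schwarz inequality, hence
smooth and convex. We have $K(\theta,0)=|\theta|^2/2$ for all $\theta$,
and
$$K(\theta,t)=|\theta|^2/2+t\varphi_\theta+t^2s_\theta^2/2,
\qquad\theta\in\Lambda.$$
For $0<p<1$, convexity gives
$K(\theta,t)\le pK(0,t/p)+(1-p)K(\theta/(1-p),0)$. Letting $t\to\infty$
and then $p\to1$ we get $s_\theta\le s_0$. Any point of $\Lambda$ can
serve as origin, so (1) follows.

For (2) choose the origin in the interior of the convex hull. Let
$\xi_t=\nabla_\theta K(0,t)$. The tangent plane at $(0,t)$ gives
$$K(\theta,r)\ge t^2s^2/2+\xi_t\cdot\theta+ts^2(r-t).$$
Taking $(\theta,r)=(\xi_t,0)$ yields $|\xi_t|\le s|t|$. Taking $r=t$
yields $\xi_t\cdot\theta\le|\theta|^2/2+t\varphi_\theta$ on $\Lambda$.
Let $a$ and $\tilde a$ be limit points of $\xi_t/t$ as $t\to+\infty$ and
$t\to-\infty$ respectively. Then $|a|\le s$ and
$a\cdot\theta\le\varphi_\theta\le\tilde a\cdot\theta$ on $\Lambda$. Thus
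$(\tilde a-a)\cdot\theta\ge0$ on a neighbourhood of $0$, and
$\tilde a=a$.
\end{proof}

\begin{corollary}\label{suff}
A set $\Lambda\subset\R^n$ is rigid in each of the following cases:
\begin{enumerate}
\item[(i)] $\Lambda$ is complete and meets the interior of its convex
hull;
\item[(ii)] $\sqrt2\,\Lambda$ is complete.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $T:\R^n\to\R$ preserve normality on $\Lambda$. In case (i),
Proposition \ref{laws} shows that the bounded function
$$e^{itT(x)}-e^{it(a\cdot x+a_0)-t^2(s^2-|a|^2)/2}$$
has mean zero under $P_\theta$ for each $\theta\in\Lambda$. So for a.e.\
$x$ it vanishes for all rational $t$, and $T(x)=a\cdot x+a_0$.

In case (ii) let $X_1,X_2$ be independent with law $P_\theta$. Then
$Y=(X_1+X_2)/\sqrt2$ has law $P_{\sqrt2\theta}$ and is independent of
$X_1-X_2$, whose law is free of $\theta$. Hence the conditional
expectation of $e^{it(T(X_1)-T(X_2))}$ given $Y$ is a bounded function
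of $Y$ which does not depend on $\theta\in\R^n$. Its mean is
$e^{-s^2t^2}$ for $\theta\in\Lambda$, so it equals this constant. Thus
$T(X_1)-T(X_2)$ is normal for every $\theta\in\R^n$. By Cram\'er's
theorem so is $T(X_1)$. Now apply (i) with $\Lambda=\R^n$.
\end{proof}

\section{Borel maps with prescribed laws for an incomplete family}

We first show that unbiased estimators of zero bound the local size and
oscillation of linear combinations of the densities. The sign count in
the next lemma follows the pattern of the Chebyshev--Markov
inequalities; see \cite{kn}. Zeros are counted with multiplicity, and
$\Omega$ is an open interval.

\begin{lemma}\label{markov}
Let $\rho>0$ a.e.\ on $\Omega$. Let
$V_1\subset\cdots\subset V_d\subset L^1(\rho\,dx)$ be spaces of real
analytic functions with $\dim V_j=j$, where $V_1$ consists of the
constants. Suppose that $p'$ has at most $j-2$ zeros for every
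nonconstant $p\in V_j$. If $|w|\le\rho$ and $\int pw\,dx=0$ for all
$p\in V_d$, then
$$2|p(x_0)|\,\Big|\int_{x>x_0}w\,dx\Big|\le\int|p|\rho\,dx,
\qquad p\in V_d,\ x_0\in\Omega.$$
\end{lemma}

\begin{proof}
Replacing $w$ by $(1-\delta)w$ we may assume $|w|<\rho$ a.e. Let $f$
minimize $\int|f|\rho\,dx$ among the $f\in V_d$ with $f(x_0)=1$, and let
$\kappa$ be the minimum. Since $f\ne0$ a.e., the first variation gives
$\int p\,(\sgn f)\rho\,dx=\kappa p(x_0)$ for $p\in V_d$. So the finite
signed measure
$$\nu=(\rho\sgn f+w)\,dx-\kappa\delta_{x_0}$$
annihilates $V_d$. Put $D(x)=\nu\{y\le x\}=-\nu\{y>x\}$. Using the first
expression for $x<x_0$ and the second for $x>x_0$, we get
\begin{equation}\label{orth}
\int p'D\,dx=-\int(p-p(x_0))\,d\nu=0,\qquad p\in V_d.
\end{equation}
Fubini's theorem applies because $p$ has finitely many intervals of
monotonicity, so that its variation between $x_0$ and $y$ is at most
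$C+|p(y)|$.

By Rolle's theorem $f$ changes sign at $r\le d-1$ points. Together with
$x_0$ they cut $\Omega$ into $r+2$ open intervals, on each of which $D$
is strictly monotone. On the first interval $D$ has the sign of $f$, and
on the last that of $-f$. Hence the number $l$ of sign changes of $D$
has the parity of $r+1$. There is at most one in each of the $r$ inner
intervals. There is none at a sign change of $f$, where $D$ has a strict
local extremum.

Suppose $D$ does not change sign at $x_0$. Then $l\le r$, and by parity
$l\le r-1\le d-2$. Choose a nonconstant $p\in V_{l+2}$ whose derivative
vanishes at the $l$ sign changes of $D$. These are simple zeros of $p'$,
and there are no others. So $p'D$ has one strict sign outside a finite
set, contrary to \eqref{orth}.

Thus $D$ changes sign at $x_0$, where it jumps by $-\kappa$. Therefore
$$0\le\int_{x<x_0}(\rho\sgn f+w)\,dx\le\kappa.$$
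The same holds for $-w$. Subtracting, and using $\int w\,dx=0$, we
obtain $2|\int_{x>x_0}w\,dx|\le\kappa$, which is the assertion.
\end{proof}

For $w\in\cN(\Lambda,\rho)$ and $\theta\in\Lambda$ define
\begin{equation}\label{defA}
A^w_\theta(x)=\int_{y>x}w(y)e^{\theta(y-x)}dy
=-\int_{y<x}w(y)e^{\theta(y-x)}dy.
\end{equation}
This function is locally absolutely continuous, and
\begin{equation}\label{ode}
(A^w_\theta)'=-w-\theta A^w_\theta\quad\text{a.e.}
\end{equation}

\begin{lemma}\label{compact}
Let $\Omega,\rho,\Lambda$ be as in the definition of
$\cN(\Lambda,\rho)$. Suppose that $\Lambda$ is finite, or that for every
$x\in\Omega$ there is $w\in\cN(\Lambda,\rho)$ for which
$\theta\mapsto A^w_\theta(x)$ is not constant on $\Lambda$. Then the
finite linear combinations $h$ of the functions $e^{\theta x}$,
$\theta\in\Lambda$, with $\|h\|:=\int|h|\rho\,dx\le1$ form a relatively
compact subset of $C(H)$ for every compact interval $H\subset\Omega$.
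\end{lemma}

\begin{proof}
The finite case is clear. Otherwise fix a point of $\Omega$. Choose $w$
with $|w|\le\rho$, and $\alpha,\beta\in\Lambda$, such that $A^w_\alpha$
and $A^w_\beta-A^w_\alpha$ do not vanish on a compact neighbourhood of
this point. Let $x_0$ lie in that neighbourhood, and let
$\theta_1=\alpha,\theta_2=\beta,\theta_3,\ldots$ be a finite list of
distinct points of $\Lambda$ containing the exponents of $h$. Recall
that a nonzero real exponential sum with $j$ terms has at most $j-1$
real zeros.

Apply Lemma \ref{markov} to the spaces spanned by
$e^{(\theta_i-\alpha)x}$, $i\le j$, after multiplying $\rho$ and $w$ by
$e^{\alpha(x-x_0)}$. This gives
\begin{equation}\label{value}
2|h(x_0)|\,|A^w_\alpha(x_0)|\le\|h\|.
\end{equation}

Next put $\psi(x)=e^{\beta(x-x_0)}-e^{\alpha(x-x_0)}$. Let $V_j$ consist
of the quotients $g/\psi$, where $g$ is a combination of
$e^{\theta_ix}$, $i\le j+1$, with $g(x_0)=0$. If $g/\psi$ is
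nonconstant, the function $R=e^{-(\alpha+\beta)x}\psi^2(g/\psi)'$
satisfies
$$R'=e^{-(\alpha+\beta)x}\,\psi\,
\big(g''-(\alpha+\beta)g'+\alpha\beta g\big).$$
The last factor is a nonzero exponential sum with at most $j-1$ terms,
and $\psi$ has one zero. So $R'$ has at most $j-1$ zeros, $R$ at most
$j$, and $(g/\psi)'$ at most $j-2$. Lemma \ref{markov}, with
$|\psi|\rho$ and $\psi w$ in place of $\rho$ and $w$, now gives
\begin{equation}\label{deriv}
2|g'(x_0)|\,|A^w_\beta(x_0)-A^w_\alpha(x_0)|\le|\beta-\alpha|\,\|g\|.
\end{equation}
Take $g=h-h(x_0)e^{\alpha(x-x_0)}$. By \eqref{value} and \eqref{deriv},
$|h(x_0)|+|h'(x_0)|\le C\|h\|$, with $C$ independent of $h$ and of $x_0$
in the neighbourhood. Cover $H$ by finitely many such neighbourhoods and
apply the Arzel\`a--Ascoli theorem.
\end{proof}

We now use this compactness to remove randomization. Rapid oscillations
are added one after another, in the spirit of Nash \cite{n}. Each is
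confined to a compact set, but the error it causes is corrected on the
whole of $\Omega$. A \emph{transition density} is a nonnegative Borel
function $k$ on $\Omega\times\R$ with $\int k(x,y)\,dy=1$ for all $x$.

\begin{proposition}\label{pure}
Let $\{f_\theta\}$ be a family of positive continuous probability
densities on $\Omega$, with linear span $M$. Let $k$ be a transition
density and $\omega$ a bounded positive continuous function on $\Omega$.
Assume:
\begin{enumerate}
\item[(a)] for each bounded $J\subset\R$ there is $c_J>0$ with
$k(x,y)\ge c_J\omega(x)$ on $\Omega\times J$;
\item[(b)] $\mathcal B=\{f\in M:\int|f|\omega\,dx\le1\}$ is relatively
compact in $C(H)$ for each compact interval $H\subset\Omega$.
\end{enumerate}
Then there is a Borel map $T:\Omega\to\R$ which, under every $f_\theta$,
has the density $y\mapsto\int f_\theta(x)k(x,y)\,dx$.
\end{proposition}

\begin{proof}
Call a transition density $q$ \emph{admissible} if it satisfies (a),
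with constants of its own, and sends each $f_\theta$ to the same law as
$k$ does. Fix one member $f_0$ of the family and put
$\Pi_q=f_0(x)q(x,y)\,dx\,dy$.

\emph{Claim.} Let $q$ be admissible and $0<\eta<1$. For all large
integers $l$ there are admissible $q_l$ and Borel functions $S_l$ such
that
\begin{gather}
\Pi_{q_l}(A)\to\Pi_q(A)\quad\text{for every Borel set }A,
\label{setwise}\\
\Pi_{q_l}\{|y-S_l(x)|>\eta\}<3\eta.\label{near}
\end{gather}

By Lusin's theorem there are a compact interval $H\subset\Omega$ and a
compact set $J\subset\R$ such that $\Pi_q(H\times J)>1-\eta$ and
$y\mapsto q(\cdot,y)$ is continuous from $J$ to $L^1(H)$. By (b), the
set
$$\mathcal K=\{fq(\cdot,y):f\in\mathcal B,\ y\in J\}$$
is relatively compact in $L^1(H)$. Split $J$ into finitely many Borel
sets $B_i$ of diameter at most $\eta$, and delete from $J$ those of
measure zero. For $x\in H$ put
$$p_i(x)=\int_{B_i}q(x,y)\,dy\Big/\int_Jq(x,y)\,dy.$$
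These functions have sum $1$ and are bounded away from $0$ by (a). Let
$E_{l,i}$ be the set of $x\in H$ for which the fractional part of $lx$
lies in $[\sum_{j<i}p_j(x),\sum_{j\le i}p_j(x))$. Then
$1_{E_{l,i}}\to p_i$ weak$^*$ in $L^\infty(H)$. Indeed, this is clear
when the partial sums are constant, hence when they are simple, and it
follows in general by squeezing them between simple functions. Let $S_l$
equal a fixed point of $B_i$ on $E_{l,i}$, and $0$ outside $H$. Define
$$\Delta_l(x,y)=\Big(\frac{1_{E_{l,i}}(x)}{p_i(x)}-1\Big)q(x,y)
\quad\text{on }H\times B_i,$$
and $\Delta_l=0$ outside $H\times J$. Then $\Delta_l\ge-q$ and
$\int\Delta_l(x,y)\,dy=0$.

A bounded weak$^*$ null sequence tends to zero uniformly on
$\mathcal K$. Hence there are $\varepsilon_l\to0$ with
$$\Big|\int f(x)\Delta_l(x,y)\,dx\Big|\le\varepsilon_l\int|f|\omega\,dx,
\qquad f\in M,\ y\in J.$$
Let $\mathcal F$ be the span of the products $f(x)\chi(y)$, with
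$f\in M$ and $\chi$ a bounded Borel function on $J$. Integration in $y$
gives $|\iint F\Delta_l|\le\varepsilon_l\iint|F|\omega$ for
$F\in\mathcal F$. By the Hahn--Banach theorem there is a Borel function
$r_l$ on $\Omega\times J$ such that $|r_l|\le\varepsilon_l\omega$ and
$\iint F(\Delta_l-r_l)=0$ for $F\in\mathcal F$. Taking $\chi=1$ shows
that the average $\bar r_l(x)$ of $r_l(x,\cdot)$ over $J$ annihilates
$M$. So $\tilde r_l=r_l-\bar r_l$, extended by zero for $y\notin J$,
satisfies
$$\iint F(\Delta_l-\tilde r_l)=0\ \ (F\in\mathcal F),\qquad
\int\tilde r_l(x,y)\,dy=0,\qquad
|\tilde r_l|\le\frac{2\varepsilon_l}{c_J}\,q.$$

Put $q_l=q+(1-\eta)(\Delta_l-\tilde r_l)$. For large $l$ we have
$q_l\ge\eta q/2$, and the two identities above show that $q_l$ is
admissible. The weak$^*$ convergence and the bound on $\tilde r_l$ give
\eqref{setwise}. At points of $H\times J$ with $|y-S_l(x)|>\eta$ we have
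$q+(1-\eta)\Delta_l=\eta q$. So the left side of \eqref{near} is at most
$2\eta+o(1)$. This proves the claim.

Start from $k$ and apply the claim repeatedly with $\eta=2^{-j}$,
$j\ge1$, each time choosing $l$ large. We obtain admissible $q^{(j)}$
and Borel functions $T_j$ such that the sets
$A_j=\{|y-T_j(x)|>2^{-j}\}$ satisfy
$$\Pi_{q^{(j)}}(A_j)<3\cdot2^{-j},\qquad
\Pi_{q^{(j+1)}}(A_j)<3\cdot2^{-j}.$$
The second inequality comes from the first and \eqref{setwise}. If
$|T_{j+1}(x)-T_j(x)|>2^{1-j}$, then $(x,y)\in A_j\cup A_{j+1}$ for all
$y$. The set of such $x$ thus has probability less than $6\cdot2^{-j}$
under $f_0$. By the Borel--Cantelli lemma $T_j$ converges a.e.\ to a
Borel function $T$. Since $\sum_j\Pi_{q^{(j)}}(A_j)<\infty$, the
measures $q^{(j)}(x,y)\,dy$ converge weakly to $\delta_{T(x)}$ for a.e.\
$x$. For bounded continuous $\chi$ and every $\theta$, dominated
convergence gives
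$$\int\chi(T)f_\theta\,dx
=\lim_j\iint\chi(y)f_\theta(x)q^{(j)}(x,y)\,dx\,dy.$$
By admissibility each integral on the right is unchanged when $q^{(j)}$
is replaced by $k$.
\end{proof}

\section{The first characterization theorem}

In this section the variance is fixed and the mean varies. We begin with
the construction of nonaffine maps.

\begin{lemma}\label{slope}
Let $\Lambda\subset\R$ and $0<b\le1$, and suppose that $b\Lambda$ is
incomplete. If $a=0$ or $a^2<1-b^2$, there is a Borel map $T:\R\to\R$
with
\begin{equation}\label{image}
N(\theta,1)T^{-1}=N(a\theta,1)\quad\text{for all }\theta\in\Lambda.
\end{equation}
\end{lemma}

\begin{proof}
In Proposition \ref{pure} let $f_\theta$ be the density of
$N(\theta,1)$, let $k(x,\cdot)$ be that of $N(ax,1-a^2)$, and let
$\omega=\rho_b/\rho_1$. Condition (a) holds because $a=0$ or
$a^2/(1-a^2)<b^{-2}-1$. Condition (b) is the conclusion of Lemma
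\ref{compact} for $\rho_b$. It remains to check the hypothesis of that
lemma when $\Lambda$ is infinite.

By \eqref{scale}, $\cN=\cN(\Lambda,\rho_b)$ is nonzero. So $\Lambda$
lies in the zero set of a nonzero entire function and is unbounded.
Suppose that at some $x_0$ the number $A^w_\theta(x_0)$ is independent
of $\theta\in\Lambda$ for every $w\in\cN$. The two expressions in
\eqref{defA} give $|A^w_\theta(x_0)|\le\|w\|_\infty/|\theta|$, so all
these numbers vanish. This means that $\cN$ is stable under
multiplication by $1_{(x_0,\infty)}$ and $1_{(-\infty,x_0)}$. Hence some
nonzero $w\in\cN$ vanishes on one side of $x_0$, by symmetry on the
left. For $t>0$ the ratio $\rho_b(x+t)/\rho_b(x)$ is bounded on
$x>x_0-t$, so $w(\cdot+t)\in\cN$. Therefore
$A^w_\theta(x_0+t)=A^{w(\cdot+t)}_\theta(x_0)=0$ for all $t>0$. By
\eqref{ode}, $w=0$, a contradiction.
\end{proof}

\begin{theorem}\label{first}
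For $\Lambda\subset\R$ the following are equivalent:
\begin{enumerate}
\item[(i)] every Borel map preserving normality on $\Lambda$ is affine;
\item[(ii)] $\{N(\theta,1),\theta\in\Lambda\}$ is boundedly complete;
\item[(iii)] every Borel function having the same law under all
$N(\theta,1)$, $\theta\in\Lambda$, is constant.
\end{enumerate}
If they fail, some Borel map sends $N(\theta,1)$ to $N(0,1)$ for every
$\theta\in\Lambda$.
\end{theorem}

\begin{proof}
A complete set is infinite, so it has a point lying between two others.
Thus (ii) implies (i) by Corollary \ref{suff}. It implies (iii) because
the indicator of an event of constant probability must then be constant.

Let $\Lambda$ be incomplete. As finite sets are incomplete, we may
enlarge $\Lambda$ to contain at least two points. Lemma \ref{slope} with
$b=1$ and $a=0$ gives the map in the last assertion. It is neither
constant nor affine, so (i) and (iii) fail.
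\end{proof}

If $\Lambda\subset\R$ has at least three points, Proposition \ref{laws}
shows that a nonconstant real valued $T$ preserving normality on
$\Lambda$ satisfies \eqref{image}, with $|a|\le1$, after an affine
change of its values. For $a\ne0$ the number $a^2$ is the efficiency of
the unbiased estimator $T/a$ of $\theta$ relative to the observation
itself. We now find how efficient a nonaffine map can be.

\begin{theorem}\label{eff}
Let $\Lambda\subset\R$ be incomplete and meet every interval of some
fixed length. Put $b_0=\inf\{b>0:b\Lambda\text{ is incomplete}\}$. The
supremum of $a^2$ over all nonaffine Borel maps satisfying \eqref{image}
is $1-b_0^2$.
\end{theorem}

\begin{proof}
The maps of Lemma \ref{slope} have $|a|<1$ and are therefore nonaffine.
So the supremum is at least $1-b_0^2$.

Conversely let a nonaffine $T$ satisfy \eqref{image}. There is a bounded
interval $B$ for which
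$$u(x)=1_B(T(x))-\Pr\big(ax+\sqrt{1-a^2}\,Z\in B\big)$$
is nonzero, since otherwise $|a|=1$ and $T(x)=ax$. For
$\theta\in\Lambda$ we have $E_\theta u=0$ and
$E_\theta|u|\le2N(a\theta,1)(B)$. Let $1-a^2<v_0<v<b^2$ and $w=u\rho_1$.
Then
$$\int we^{\theta x}dx=0,\qquad
\int|w|e^{\theta x}dx\le Ce^{v_0\theta^2/2},\qquad\theta\in\Lambda.$$
For each integer $j$ choose $\theta\in\Lambda$ within a bounded distance
of $j/v_0$. This gives
$\int_j^{j+1}|w|\,dx\le C'\exp(-j^2/2v_0+|j|/v_0)$, and so
$\int|w|e^{x^2/2v}dx<\infty$. Since
$$\frac{(x-y)^2}{b^2-v}+\frac{y^2}{v}\ge\frac{x^2}{b^2},$$
the convolution of $w$ with $e^{-x^2/2(b^2-v)}$ is a nonzero element of
$\cN(\Lambda,\rho_b)$. Hence $b_0\le b$ for every $b>\sqrt{1-a^2}$, that
is, $a^2\le1-b_0^2$.
\end{proof}

\begin{corollary}\label{root}
Let $c>0$. The set $\Lambda_c=\{\pm c\sqrt k:k=0,1,2,\ldots\}$ is rigid
if and only if $c<2\sqrt\pi$. For $c\ge2\sqrt\pi$, the supremum of $a^2$
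over nonaffine Borel maps satisfying \eqref{image} on $\Lambda_c$ is
$1-4\pi/c^2$.
\end{corollary}

\begin{proof}
By Theorems \ref{first} and \ref{eff} it is enough to show that
$\Lambda_c$ is complete exactly when $c<2\sqrt\pi$. Completeness results
of this kind are in \cite{a}; we give a direct argument, which covers
the endpoint.

Let $w\in\cN(\Lambda_c,\rho_1)$ and
$W(\zeta)=e^{-\zeta^2/4}\int we^{\zeta x}dx$. Then
$|W(\zeta)|\le Ce^{|\zeta|^2/4}$. So $F(z)=W(c\sqrt{z+1})$ is
holomorphic on $\re z\ge0$, is $O(e^{c^2|z|/4})$ there, and vanishes at
$z=0,1,\ldots$. If $c^2/4<\pi$, Carlson's theorem \cite[\S5.81]{t} says
that such a function is zero. Hence $w=0$.

If $c^2\ge4\pi$, put $v=\frac12+2\pi i/c^2$. Then $\re(1/v)\ge1$, so
$w(x)=\im\big((2\pi v)^{-1/2}e^{-x^2/2v}\big)$ is $O(\rho_1)$. For real
$\theta$,
$$\int we^{\theta x}dx=e^{\theta^2/4}\sin(\pi\theta^2/c^2).$$
Thus $0\ne w\in\cN(\Lambda_c,\rho_1)$.
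\end{proof}

\begin{corollary}\label{prod}
A product $\Lambda=\Lambda_1\times\cdots\times\Lambda_n$ of subsets of
$\R$ is rigid if and only if it is complete, and this holds if and only
if every $\Lambda_j$ is complete.
\end{corollary}

\begin{proof}
If some $\Lambda_j$ is incomplete, functions of $x_j$ alone show that
$\Lambda$ is incomplete and, by Theorem \ref{first}, not rigid. Suppose
all $\Lambda_j$ are complete. Countable dense subsets of them are also
complete, so Fubini's theorem, applied one variable at a time, shows
that $\Lambda$ is complete. It meets the interior of its convex hull,
and Corollary \ref{suff} applies.
\end{proof}

For general subsets of the plane the equivalence of (i) and (ii) in
Theorem \ref{first} is false.

\begin{proposition}\label{curve}
Let $G(z)=\sum_{k\ge1}k^{-1}e^{-2\pi^2k^2}\sin2\pi kz$. The curve
$\Lambda=\{(t,G(t)):t\in\R\}$ is rigid and incomplete.
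\end{proposition}

\begin{proof}
For bounded $u$, call the entire extension of $\theta\mapsto E_\theta u$
the \emph{transform} of $u$. It determines $u$, and its modulus at $z$
is at most $\|u\|_\infty e^{|\im z|^2/2}$. The function $G$ is the
transform of the function $g$ of period $1$ which equals
$\pi(\frac12-x)$ on $(0,1)$. If $h\ne0$ is smooth with compact support,
then $(x_2-g(x_1))h(x_2)-h'(x_2)$ is bounded and nonzero. Integration by
parts, as in Wijsman \cite{w}, shows that its mean is
$(\theta_2-G(\theta_1))E_{\theta_2}h$. So $\Lambda$ is incomplete.

We next describe all bounded $u$ whose transform $U$ vanishes on
$\Lambda$. Since $U(z_1,G(z_1))\equiv0$, we have $U=(z_2-G(z_1))Q$ with
$Q$ entire. Write
$G(z)=\sum_{k\ne0}(2ik)^{-1}e^{-2\pi^2k^2+2\pi ikz}$. On the line
$\im z=-2\pi m$, where $m$ is a nonzero integer, the term $k=m$ has
modulus $e^{2\pi^2m^2}/(2|m|)$. The modulus of the term $k=m+j$ is at
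most $(1+|j|)e^{-2\pi^2j^2}$ times this. Therefore on that line
\begin{equation}\label{lower}
|G(z)|\ge\frac{e^{(\im z)^2/2}}{4|m|}.
\end{equation}
Fix $z_2$. As $G$ is bounded on horizontal strips, the maximum principle
on a large circle in the second variable shows that $Q(\cdot,z_2)$ is
bounded on each such strip. By \eqref{lower}, $|Q(z_1,z_2)|\le Cm$ on
$|\im z_1|=2\pi m$ for large $m$. The three lines theorem gives
$|Q(z_1,z_2)|\le C'(1+|\im z_1|)$ for all $z_1$. Thus $Q(\cdot,z_2)$ is
a polynomial bounded on $\R$, and $Q=Q(z_2)$.

The bounded function $u_t(x_2)=\int u(x_1,x_2)\,N(t,1)(dx_1)$ has
transform $(z_2-G(t))Q(z_2)$. Choose a real $t$ with $G(t)\ne0$ and put
$h=(u_0-u_t)/G(t)$. As $G(0)=0$, the transform of $h$ is $Q$, and
comparison of transforms gives
$$u(x)=u_0(x_2)-g(x_1)h(x_2).$$
So $u$ has period $1$ in $x_1$. Moreover, if $u(\cdot,x_2)$ takes
finitely many values for a.e.\ $x_2$, then $h=0$, so $Q=0$ and $u=0$.

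Now let $T:\R^2\to\R$ preserve normality on $\Lambda$. The origin lies
in $\Lambda$ and in the interior of its convex hull. Take $a,a_0,s$ from
Proposition \ref{laws} and put $r=(s^2-|a|^2)^{1/2}$. For $y\in\R$ let
$$F(x)=\Pr(a\cdot x+a_0+rZ\le y),\qquad u=1_{\{T\le y\}}-F.$$
The transform of $u$ vanishes on $\Lambda$. If $r>0$, then $0<F<1$, and
the periodicity of $u$ makes $F(x_1+1,x_2)-F(x_1,x_2)$ an integer, hence
zero; so the first coordinate of $a$ vanishes. If $r=0$, then $F$ is an
indicator. In both cases $u(\cdot,x_2)$ takes finitely many values, so
$u=0$. As this holds for every $y$, we get $r=0$ and
$T(x)=a\cdot x+a_0$.
\end{proof}

\begin{remark}
We have not decided whether the convex hull condition in Corollary
\ref{suff}(i) can be omitted when $n\ge2$, nor whether the supremum in
Corollary \ref{root} is attained when $c>2\sqrt\pi$.
\end{remark}

\section{The second characterization theorem}

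Now the mean is $0$ and the variance varies. As in
\cite[Corollary 4.5]{p}, the images are required to have mean zero.
Every map
\begin{equation}\label{sign}
T(x)=c\,\varepsilon(x)\,x,\qquad c\ge0,\quad
\varepsilon:\R\to\{\pm1\}\text{ even and Borel},
\end{equation}
sends $N(0,s)$ to $N(0,c^2s)$ for all $s$. For $c=1$ these are the maps
of \cite[Theorem 4.4]{p} in dimension one. For $\re\lambda>0$ write
$$M_\lambda h=\sqrt{\lambda/\pi}\int h(x)e^{-\lambda x^2}dx.$$
For real $\lambda$ this is the expectation under $N(0,1/(2\lambda))$,
and in general
\begin{equation}\label{mod}
|M_\lambda h|\le(|\lambda|/\re\lambda)^{1/2}M_{\re\lambda}|h|.
\end{equation}

\begin{lemma}\label{all}
If $T:\R\to\R$ is Borel and $N(0,s)T^{-1}$ is normal with mean zero for
every $s>0$, then $T$ has the form \eqref{sign}.
\end{lemma}

\begin{proof}
Assume $T\ne0$. Since $M_\lambda T=0$ for all $\lambda>0$, uniqueness of
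Laplace transforms shows that $T$ is odd. The function
$v(\lambda)=M_\lambda T^2$ is holomorphic for $\re\lambda>0$ and
positive for real $\lambda$. For $\lambda>0$ the integral
$\int e^{rT^2-\lambda x^2}dx$ is finite exactly when
$2r<1/v(\lambda)$. By H\"older's inequality this set of pairs
$(\lambda,r)$ is convex. So $1/v$ is positive and concave on
$(0,\infty)$. Consequently $v$ is nonincreasing and $\lambda v(\lambda)$
is nondecreasing there.

Put $\tau(u)=T(\sqrt u)^2$ and $c_k=(2k)!/(2^kk!)$. By analytic
continuation $M_\lambda T^{2k}=c_kv(\lambda)^k$ for $\re\lambda>0$, that
is,
$$L_k(\lambda):=\int_0^\infty\tau^ku^{-1/2}e^{-\lambda u}du
=\sqrt\pi\,c_k\lambda^{-1/2}v(\lambda)^k.$$
Apply \eqref{mod} to $T^{2k}$, take $k$th roots and let $k\to\infty$.
This gives $|v(\lambda)|\le v(\re\lambda)$. Also
$$L_k'=c_k\Big(kv^{k-1}L_1'
+\frac{k-1}{2}\sqrt\pi\,\lambda^{-3/2}v^k\Big).$$

Fix $\mu>0$. The function $\xi\mapsto-L_k'(\mu+i\xi)$ is the Fourier
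transform of $\tau^ku^{1/2}e^{-\mu u}$, which belongs to
$L^1\cap L^2(0,\infty)$. In particular $L_1'$, like $\lambda^{-3/2}$, is
square integrable on $\re\lambda=\mu$. Plancherel's theorem yields
$$\int_0^\infty\tau^{2k}ue^{-2\mu u}du\le Ck^2c_k^2\,v(\mu)^{2k},$$
with $C$ independent of $k$. On the other hand, under the probability
density proportional to $\tau^{2k}u^{-1/2}e^{-2\mu u}$ the mean of $u$
is $-L_{2k}'(2\mu)/L_{2k}(2\mu)$. This is at least $1/(4\mu)$ because
$v$ is nonincreasing. By Jensen's inequality
$$\int_0^\infty\tau^{2k}ue^{-2\mu u}du\ge(4\mu)^{-3/2}L_{2k}(2\mu).$$
Thus $c_{2k}v(2\mu)^{2k}\le C'k^2c_k^2v(\mu)^{2k}$. Stirling's formula
gives $(c_{2k}/c_k^2)^{1/2k}\to2$, so $2v(2\mu)\le v(\mu)$.

As $\mu$ is arbitrary, the nondecreasing function $\lambda v(\lambda)$
is a constant, say $c^2/2$. Then $M_\lambda(T^2-c^2x^2)=0$ for all
$\lambda>0$, and the even function $T^2-c^2x^2$ vanishes. Since $T$ is
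odd, \eqref{sign} follows.
\end{proof}

\begin{theorem}\label{second}
For $S\subset(0,\infty)$ the following are equivalent:
\begin{enumerate}
\item[(i)] every Borel map $T:\R\to\R$ such that $N(0,s)T^{-1}$ is
normal with mean zero for all $s\in S$ has the form \eqref{sign};
\item[(ii)] $\sum_{s\in S}\min(s,1/s)=\infty$.
\end{enumerate}
If they fail, there is an even Borel map $T$, with $|T(x)|$ not a
constant multiple of $|x|$, such that $N(0,s)T^{-1}=N(0,1)$ for every
$s\in S$.
\end{theorem}

\begin{proof}
Let $\Gamma=\{1/(2s):s\in S\}$. Condition (ii) is equivalent to the
M\"untz condition $\sum_{\lambda\in\Gamma}\min(\lambda,1/\lambda)=\infty$.

Assume (ii), let $T$ be as in (i), and put
$F_t(\lambda)=M_\lambda e^{itT}$. For real $r,t$ the function
$\Phi=F_rF_t-F_{\sqrt{r^2+t^2}}$ is holomorphic in the right half-plane
and vanishes on $\Gamma$. By \eqref{mod},
$|\Phi(\lambda)|\le2|\lambda|/\re\lambda$, so both
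$\Phi(\lambda)/\lambda$ and $\Phi(1/\lambda)/\lambda$ are bounded for
$\re\lambda>\frac12$. The zeros in $[1,\infty)$ of a nonzero bounded
holomorphic function on that half-plane satisfy the Blaschke condition
$\sum1/\lambda<\infty$. Hence $\Phi\equiv0$. For each $\lambda>0$ the
characteristic function $t\mapsto F_t(\lambda)$ is therefore even (take
$r=0$), and $t\mapsto F_{\sqrt t}(\lambda)$ is a continuous solution of
Cauchy's exponential equation on $[0,\infty)$. So
$F_t(\lambda)=e^{-v(\lambda)t^2/2}$ with $v(\lambda)\ge0$, and Lemma
\ref{all} gives (i).

Now suppose the sum converges. Enlarging $S$, we may assume that it is
infinite. Let $B$ be the Blaschke product of the right half-plane with
zero set $\Gamma$, taken real on the real axis. It is holomorphic across
the imaginary axis away from $0$, and there
$$|B'(i\xi)|\le\sum_{\lambda\in\Gamma}\frac{2\lambda}{\lambda^2+\xi^2}
\le C(1+\xi^{-2}).$$
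By the Paley--Wiener theorem $W(z)=z^2(1+z)^{-4}B(z)$ is the Laplace
transform of a nonzero real $w\in L^2(0,\infty)$, which we extend by
zero. The function $W(i\xi)$ is Lipschitz, and it and its derivative are
integrable. Hence $|w(u)|\le C/(1+u)$ for $u>0$. Translating $w$ to the
left preserves this bound and the zeros of $W$, so we may assume that
$w$ does not vanish a.e.\ on any interval $(0,u_0)$.

Take $\Omega=(0,\infty)$, $\rho(u)=u^{-1/2}$ and $\Lambda=-\Gamma$. All
translates $w(\cdot-t)$, $t\ge0$, lie in $\cN(\Lambda,\rho)$. Fix
distinct $\alpha,\beta\in\Lambda$. If the hypothesis of Lemma
\ref{compact} failed at $u_0$, these translates would give
$A^w_\alpha=A^w_\beta$ on $(0,u_0)$. By \eqref{ode}, first $A^w_\alpha$
and then $w$ would vanish there, which is false. So Lemma \ref{compact}
applies.

Under $N(0,1/(2\lambda))$ the variable $u=x^2$ has density
$\sqrt{\lambda/\pi}\,\rho(u)e^{-\lambda u}$. Apply Proposition
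\ref{pure} to these densities, $\lambda\in\Gamma$, with $\omega=1$ and
with $k(u,\cdot)$ the standard normal density. We obtain $T_0$ such that
$T(x)=T_0(x^2)$ has law $N(0,1)$ for every $s\in S$. Since $S$ has more
than one point, $|T(x)|$ is not a constant multiple of $|x|$, and (i)
fails.
\end{proof}

\begin{remark}
Normal images of $N(0,s)$ automatically have mean zero when $T$ is odd.
For a Borel automorphism with nondegenerate normal images they have a
common mean, by \cite[Corollary 2.2(ii)]{p}. We do not know whether a
common mean is automatic for an arbitrary Borel map under (ii).
\end{remark}

\begin{remark}
Theorem \ref{second} has no direct analogue for diagonal covariances in
the plane. Shepp \cite{s} observed that $x_1x_2/(x_1^2+x_2^2)^{1/2}$ is
normal with mean zero under every nonsingular normal law with mean zero
and diagonal covariance, and this function is not piecewise linear.
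\end{remark}

\end{document}
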